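# On the Approximability of Degree-Constrained Network Design with a Fixed Topology

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the problem of placing $n$ items on the leaves of a given unweighted tree, whose internal vertices have a fixed degree $k\ge3$, so as to minimize a nonnegative weighted sum of path-lengths. This problem is known to be strongly $\mathcal{NP}$-hard. We prove that it is $\mathcal{NP}$-hard to approximate within $n^a$ for every $a<1$, although every feasible solution has ratio at most $n/2$. For $1/2<a<1$, we also determine the time needed to reach ratio $n^a$: time $\exp(n^{(1-a)/3+o(1)})$ suffices, and the exponent $(1-a)/3$ is optimal under the Exponential Time Hypothesis. Under the same hypothesis, this cube-root law fails for $a<2/5$.

**KEYWORDS**

network design, cubic trees, quadratic assignment, inapproximability, Exponential Time Hypothesis.

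## 1 | INTRODUCTION

The *Min-$(k,\tau)$ Network Design Problem* (Min-$(k,\tau)$-NDP) asks for a tree with a prescribed leaf-set and internal vertices of degree $k$ that minimizes a weighted sum of leaf-to-leaf path-lengths. Catanzaro, Joret, Pierre, and Pisanu [1] studied it in connection with the Balanced Minimum Evolution Problem (BMEP). They proved that it is strongly $\mathcal{NP}$-hard, and that it remains so when the topology of the tree is part of the input [1, Theorem 7].

When the topology is free, any tree of logarithmic diameter is an $O(\log n)$-approximation. When it is fixed, the immediate guarantee is only $n/2$, because path-lengths lie between $2$ and $n-1$. Table 1 lists the closest known results. They do not locate the right ratio, since the tree here has unit edges and is otherwise arbitrary.

**TABLE 1** Known results on placements in a fixed host.

| Problem | Result | Reference |
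|---|---|---|
| Fixed-tree Min-$(k,\tau)$-NDP | strongly $\mathcal{NP}$-hard | [1] |
| Leaves of a complete regular tree as host | $\mathcal{NP}$-hard | [2] |
| Metric quadratic assignment | no constant ratio unless $\mathcal P=\mathcal{NP}$ | [3] |
| Fixed-tree BMEP (objective $2^{-\tau}$) | $\mathcal{NP}$-hard within $c^n$, for some $c>1$ | [4] |

**Contributions.** Let $\Theta_n^k$ be the set of trees with $n$ leaves whose internal vertices have degree $k$, and let $\tau(u,v)$ be the number of edges between two vertices. We consider the following problem.

**Problem 1** (The fixed-tree Min-$(k,\tau)$-NDP). Given $T\in\Theta_n^k$, a set $\Gamma$ of $n$ items, and symmetric rational demands $d_{ij}\ge0$, find a bijection $\pi$ from $\Gamma$ to the leaves of $T$ that minimizes
$$z(\pi)=\sum_{i<j}d_{ij}\,\tau(\pi(i),\pi(j)).$$

In Section 3 we show that the exponent in the trivial ratio cannot be lowered in polynomial time unless $\mathcal P=\mathcal{NP}$. We also bound from below the time needed to lower it, under the Exponential Time Hypothesis (ETH). In Section 4 we give an algorithm that matches this bound for ratios $n^a$ with $1/2<a<1$. Section 5 draws the consequences, including those for nonlinear objectives. Table 2 summarizes the results.

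**TABLE 2** New results for ratio $n^a$, for every fixed $k\ge3$.

| Range | Result | Reference |
|---|---|---|
| $0<a<1$ | $\mathcal{NP}$-hard | Theorem 1 |
| $0<a<1$ | no time $\exp(O(n^\theta))$ for $\theta<\max\{(1-a)/3,\,1-2a\}$, under ETH | Theorem 1 |
| $1/2<a<1$ | time $\exp(n^{(1-a)/3+o(1)})$ suffices | Theorems 2 and 3 |

Several ingredients come from earlier work. Packing reductions in which numbers become cliques appear in [3,5]. Our packing instances need numbers of nearly linear magnitude, which we obtain by digit-wise routing, in the spirit of Chen, Jansen, and Zhang [6], and by Behrend's sum-of-squares argument [7]. The closest precedent is the tight bound of Chen, Tao, and Verschae [8] for $\ell_q$-norm load balancing, which also uses progression-free sets. The algorithm uses dynamic programming over component sizes in Räcke trees, as in [9], and a form of pipage rounding [10].

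The difficulty specific to Problem 1 is that every long path of $T$ carries leaves, which can absorb small packing errors. Measuring this effect from both sides yields the exponent $1/3$.

## 2 | NOTATION AND DEFINITIONS

We call $T$ the *host*, call $\pi$ a *placement*, and write $z^*$ for the optimal value. The *demand graph* has vertex-set $\Gamma$ and an edge for each positive demand. Logarithms are in base 2. Algorithms are deterministic, and running times omit factors polynomial in the input length. Hidden constants may depend on $k$ and on other fixed parameters.

We use the following published results.

**(F1) Gap-3SAT** [11,12,13]. There are constants $\delta>0$ and $B$ with the following property. Consider formulas with $m$ clauses of three literals, in which each variable occurs at most $B$ times. It is $\mathcal{NP}$-hard to distinguish satisfiable formulas from those in which every assignment violates at least $\delta m$ clauses. Under ETH, this cannot be done in time $\exp(O(m^{1-\eta}))$ for any $\eta>0$.

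**(F2) Routing** [14]. Every permutation of $\{1,\dots,H\}^r$ can be written, in time polynomial in $H^r$, as a composition of $2r-1$ permutations, each of which changes only one fixed coordinate.

**(F3) Cyclic orders** [15]. The vertices of a tree can be ordered cyclically, in polynomial time, so that consecutive vertices are at distance at most 3.

**(F4) Decomposition trees** [16]. A *decomposition tree* of a connected demand graph is a tree with leaf-set $\Gamma$. Its vertices are mapped to items, each leaf to itself, and each edge is mapped to a path of the demand graph joining the images of its ends. The *capacity* of a tree edge is the total demand that it separates. The *load* of a demand edge is the total capacity of the tree edges whose paths use it. One can compute in polynomial time a convex combination of decomposition trees in which every edge $ij$ has average load $O(\log n)\,d_{ij}$.

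**(F5) Majorization** [17]. Let $x,y\in\mathbb Q^M$ be nondecreasing vectors with equal sums, such that each prefix sum of $x$ is at least the corresponding prefix sum of $y$. Then $x$ is obtained from $y$ by fewer than $M$ steps, computable in polynomial time. Each step replaces two entries $(u,v)$ by a convex combination of $(u,v)$ and $(v,u)$.

## 3 | ON THE INAPPROXIMABILITY OF THE FIXED-TREE MIN-$(k,\tau)$-NDP

This section is devoted to the following result.

**Theorem 1.** *Fix $k\ge3$ and $0<a<1$, and restrict Problem 1 to demands in $\{0,1\}$.*

1. *It is $\mathcal{NP}$-hard to approximate within $n^a$.*
2. *Under ETH, ratio $n^a$ cannot be achieved in time $\exp(O(n^\theta))$ for any $0<\theta<(1-a)/3$. Moreover, ratio $n/\log^{4+\varepsilon}n$ cannot be achieved in polynomial time for any $\varepsilon>0$.*
3. *Under ETH, if $a<1/2$, ratio $n^a$ cannot be achieved in time $\exp(O(n^\theta))$ for any $0<\theta<1-2a$.*

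*Statements 1 and 2 hold even if the demand graph is a disjoint union of cliques.*

The reduction passes through a packing problem.

**Problem 2** (The Lock Problem). We are given *keys*, each with $p$ positive integer *sizes*, and *locks*, each with $p$ positive integer *capacities*. The sum of all sizes equals the sum of all capacities. A set of keys *opens* a lock if all of their sizes can be distributed among its capacities so as to fill each one exactly. Assign pairwise disjoint sets of keys to the locks so as to open as many locks as possible.

**Proposition 1.** *Fix an integer $r\ge1$. A Gap-3SAT formula with $m$ clauses can be transformed in polynomial time into an instance of Problem 2 with $\Theta(m)$ keys and locks, in which all numbers lie between $R$ and $O(R)$. If the formula is satisfiable, all locks can be opened. Otherwise, at least $\delta m/B$ locks always remain closed. We may require either*

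* *(A) $p=1$ and $R=\Theta(m^{1+3/r})$, or*
* *(B) $p=O(1)$ and $R=\Theta(m^{2/r})$.*

*Proof.* We first build an orientation problem, then label its edges, and finally turn the labels into numbers.

*Orientations.* Add two fresh variables to each clause. An assignment satisfies an original clause if and only if it extends so that exactly three of the five literals are true.

Build an edge-weighted multigraph with a *target* at each vertex, as follows.

* A variable $x$ with $o$ occurrences gives vertices $x$ and $\bar x$, both of target $o$, joined by an edge of weight $o$.
* A clause $C$ gives vertices $C$ and $\bar C$, of targets 3 and 2.
* An occurrence of a literal $l$ in $C$ gives edges $lC$ and $\bar l\bar C$ of weight 1.

The maximum degree $\Delta$ is bounded by a constant. The weights and the targets both sum to $15m$. A vertex is *satisfied* by an orientation if its incoming weight equals its target.

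Replace each edge of weight $w$ by a path of $4r-1$ edges of weight $w$, and give its inner vertices target $w$. The weights and the targets still have equal sums. A path is directed exactly when its inner vertices are satisfied.

Given a satisfying assignment, direct each path from $x$ to $\bar x$ toward its true end. Direct the other paths out of true literals and into false ones. This satisfies all vertices.

Conversely, given an orientation, declare $x$ true if the edge at $x$ of the path to $\bar x$ enters $x$. Consider a clause $C$. Suppose that the vertex $C$, the literal vertices of its variables, and the inner vertices of all paths at those literal vertices are satisfied. Then the paths entering $C$ are exactly those from its true literals, so the clause holds. Each vertex is involved in this condition for at most $B$ clauses. Thus, for a negative formula, every orientation leaves at least $\delta m/B$ vertices unsatisfied.

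*Labels.* Give the original vertices distinct addresses in $\{1,\dots,H\}^r$, where $H=\Theta(m^{1/r})$. Color the original edges properly with at most $2\Delta$ colors, and choose a first end for each edge. For each color, extend the map from first ends to second ends to a permutation of the addresses, and apply (F2). Each original edge receives a sequence of addresses $a^0,\dots,a^{2r-1}$ leading from its first end to its second. Step $i$ changes only a coordinate $c_i$, which depends only on $i$ and the color.

Number the edges of the corresponding path from $0$ to $4r-2$. The *kind* of an edge consists of its color and its number. Give each edge $e$ a label $\lambda_e$ with coordinates $0,\dots,r$:

* edge $2i$ has label $(0,a^i)$;
* edge $2i-1$ has the label obtained from $(0,a^i)$ by exchanging coordinates $0$ and $c_i$.

These labels have three properties. First, the kind determines the support of the label, and the kind and label together determine the edge. Second, the edges at a vertex have distinct kinds. Third, at each vertex and in each coordinate, all nonzero entries of the incident labels are equal.

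For each edge $e$ of weight $w_e$, create a *light* key and a *heavy* key, with digit vectors
$$(\chi_e,\lambda_e,\|\lambda_e\|^2,0)\qquad\text{and}\qquad(\chi_e,\lambda_e,\|\lambda_e\|^2,w_e),$$
where $\chi_e$ is the indicator vector of its kind. For each vertex $v$, create a lock. Its digit vector is $\sum_{e\ni v}(\chi_e,\lambda_e,\|\lambda_e\|^2)$, followed by the target of $v$. The key vectors and the lock vectors have the same total.

Suppose that the vectors of some keys sum to the vector of $v$. Then there is exactly one key of each kind present at $v$, and no other key. In each coordinate, their labels therefore have the same number of nonzero entries, and the same sum, as the labels at $v$. Under these constraints, the sum of squares is minimized only when the nonzero entries in each coordinate are equal. The labels at $v$ attain this minimum, so the chosen labels do too. Hence the set contains exactly one key of each edge at $v$, and its heavy keys meet the target.

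Orient an edge toward an end that receives its heavy key, and away from an end that receives its light key. Disjoint sets of keys give consistent directions, so all vertices whose vectors are matched can be satisfied simultaneously. Conversely, an orientation satisfying all vertices matches all vectors. It remains to choose numbers for which opening a lock is equivalent to matching its vector.

*Numbers.* For digit $j$, let $b_j$ be one plus $\Delta$ times an upper bound on that digit in the keys. We use the bounds $1$, $H$, $rH^2$, and $B$ for the four parts of the vector. Digit $j$ of any lock, and of any sum of at most $\Delta$ keys, is smaller than $b_j$.

For (A), put $R=\prod_jb_j=\Theta(H^{r+3})$ and read each vector as a mixed-radix number smaller than $R$. Add $R$ to each key and $\deg(v)R$ to lock $v$. A set opening $v$ has at most $\deg(v)$ keys. Thus no carry occurs, and the vectors match.

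For (B), let $p$ be the number of digits, $R=\max_jb_j=\Theta(H^2)$, and $U_j=R(\Delta+1)^{j-1}$. Size $j$ of a key is $U_j$ plus its digit $j$. Capacity $j$ of $v$ is $\deg(v)U_j$ plus its digit $j$, which is less than $(\deg(v)+1)U_j\le U_{j+1}$.

The last sizes fit only in the last capacity, so a set opening $v$ has at most $\deg(v)$ keys. The first capacity can receive only first sizes and needs $\deg(v)$ of them, so it receives them all. By induction, capacity $j$ receives exactly the sizes of index $j$. Hence the vectors match.

In both cases the converse is immediate, and the total size equals the total capacity. □

We now build an instance of Problem 1. Put $q=k-2$, let $K\ge R$ be a multiple of $4q$, and set $\ell=RK$. Set $L=\ell$ in case (A) and $L=K^2$ in case (B). The host is constructed as follows.

* For each capacity $c$, take a *bulb*: a rooted tree of logarithmic height with $cK+1$ leaves, in which every internal vertex has $k-1$ children. It exists because $q$ divides $cK$.
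* Join the root of each bulb to a common path, the *trunk*, by a *leg* with $\ell$ inner vertices.
* Attach the legs lock by lock, starting and finishing at the ends of the trunk. Consecutive attachment vertices are at distance $\ell$ within a lock and at distance $L$ between locks.
* Add at most $q$ leaves to each trunk or leg vertex to bring its degree to $k$.

The host has $n=\Theta(mL)$ leaves.

For each size $\sigma$ of each key, create an *atom*: a clique of $\sigma K$ items with unit demands. In case (B), also join the first atom of each key to each of its other atoms by a matching of $\ell$ unit demands. All remaining items are isolated.

**Proposition 2.** *If the formula is satisfiable, then $z^*=O(m\ell^2\log n)$. Otherwise, $z^*=\Omega(m\ell K^2)$.*

*Proof.* If all locks can be opened, place every atom in the bulb of the capacity that receives it. The $O(m\ell^2)$ clique demands have length $O(\log n)$, and the $O(m\ell)$ matching demands have length $O(\ell)$.

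Now consider a negative formula and a placement $\pi$ of cost $z$. For each atom $A$, choose an internal vertex $\mu_A$ such that no component of $T-\mu_A$ contains more than half of $\pi(A)$. Put
$$\Phi_A=\sum_{i\in A}\tau(\pi(i),\mu_A),\qquad \Phi=\sum_A\Phi_A.$$
An edge that separates $x$ items of $A$ from $\mu_A$ is crossed by $x(|A|-x)\ge x\ell/2$ demands of $A$. Hence
$$z\ge\ell\Phi/2.\tag{1}$$

Let $t=K/(4q)$. An atom *sits in* a bulb if $\mu_A$ belongs to that bulb or is one of the $t$ nearest vertices of its leg. An atom that sits in no bulb is *stray*.

Suppose that the sizes of the atoms sitting in a bulb exceed its capacity $c$ by $o\ge1$. The bulb and the nearest $2t$ vertices of its leg carry $cK+1+K/2$ leaves. At least $oK-K/2-1\ge oK/4$ items of these atoms lie elsewhere, and each contributes at least $t$ to $\Phi$.

Next, let $A$ be a stray atom of size $\sigma$. The ball of radius $t$ around $\mu_A$ meets no bulb and contains at most one attachment vertex. It therefore contains at most $q(3t+1)\le K\le\sigma K/2$ leaves. Thus $\Phi_A\ge\sigma Kt/2$.

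Let $E$ be the total excess of the overfull bulbs plus the total size of the stray atoms. We have shown that $\Phi\ge EKt/4$, so (1) gives
$$z=\Omega(E\ell K^2).\tag{2}$$
Since total size equals total capacity, the total shortfall of the underfull bulbs is also $E$. Hence at most $2E$ bulbs are not filled exactly, and at most $E$ keys have a stray atom.

Call a key *split* if it has no stray atom and its atoms sit in bulbs of at least two locks. Let $Y$ be the number of split keys. In case (A), $Y=0$. In case (B), a split key has two matched atoms $A,A'$ with $\tau(\mu_A,\mu_{A'})\ge L$. By the triangle inequality, the cost of their matching plus $\Phi_A+\Phi_{A'}$ is at least $\ell L$. Thus, in both cases,
$$Y\ell K^2\le z+\Phi\le2z.\tag{3}$$

Assign to each lock the keys all of whose atoms sit in its bulbs. The lock is opened unless it has a bulb that is not filled exactly, or it holds an atom of a key that is split or has a stray atom. Proposition 1 gives $2E+p(E+Y)\ge\delta m/B$. The claim follows from (2) and (3). □

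*Proof of Theorem 1.* The gap in Proposition 2 is $\Omega(K/(R\log n))$. In terms of $n$ and $m$, it is
$$\Omega\!\left(\frac{n}{m^{3+6/r}\log n}\right)\ \text{in case (A)},\qquad
\Omega\!\left(\frac{\sqrt n}{m^{1/2+2/r}\log n}\right)\ \text{in case (B)}.\tag{4}$$
We prescribe $n$, up to a constant factor, by choosing $K$. In each choice below, (4) tends to infinity, so the condition $K\ge R$ holds.

Given $\theta<(1-a)/3$, choose $\theta'>\theta$ and $r$ with $(3+6/r)\theta'<1-a$. Use case (A) with $n=\Theta(m^{1/\theta'})$. The reduction is polynomial, and its gap exceeds $n^a$ for large $m$. This proves statement 1. An $n^a$-approximation in time $\exp(O(n^\theta))$ would solve Gap-3SAT in time $\exp(O(m^{\theta/\theta'}))$, contradicting (F1).

For the second part of statement 2, use case (A) with $n=\Theta(2^{m^{1-\eta}})$, where $(3+6/r)/(1-\eta)<3+\varepsilon$. The gap exceeds $n/\log^{4+\varepsilon}n$, and time polynomial in $n$ is $\exp(O(m^{1-\eta}))$.

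For statement 3, choose $\theta'>\theta$ and $r$ with $(1+4/r)\theta'<1-2a$, and use case (B) with $n=\Theta(m^{1/\theta'})$. The gap again exceeds $n^a$, and we conclude as above. □

## 4 | ON THE SUBEXPONENTIAL APPROXIMABILITY OF THE FIXED-TREE MIN-$(k,\tau)$-NDP

We now show that the exponent $1/3$ cannot be increased for large ratios.

**Theorem 2.** *For every integer $\Lambda$ with $\sqrt n\le\Lambda\le n$, Problem 1 can be approximated within $O(\Lambda\log^5n)$ in time $\exp\big(O((n/\Lambda)^{1/3}\log^3n)\big)$.*

We partition the leaves into bins of diameter $O(\Lambda)$, and the items into clusters whose sizes resemble those of an exact packing. We then assign clusters to bins so that the size errors largely cancel. Finally, we repair the remaining errors.

We may assume that $n$ is large, so that $\Lambda>\log n$, and that the total demand $W$ is positive. Replace $d_{ij}$ by $\lfloor d_{ij}n^3/W\rfloor+1$. After rescaling, this increases the cost of any placement by at most $W\le z^*$. We may thus assume that all demands are integers between $1$ and $n^3+1$.

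Define the *weight* of an item by $w(i)=\sum_jd_{ij}$, and extend $w$ additively to sets. Since path-lengths are at least 2, we have $w(\Gamma)\le z^*$. Fix an optimal placement $\pi^*$, and put $h=\lceil(n/\Lambda)^{1/3}\rceil$.

**Proposition 3.** *One can compute in polynomial time $2\Lambda$ partitions of the leaves into cyclically ordered bins with the following properties. Every bin has at least $\Lambda$ leaves. Leaves whose bins are $j\ge0$ steps apart are at distance $O((j+1)\Lambda)$. For at least one partition, the total demand between distinct bins under $\pi^*$ is at most $z^*/(2\Lambda)$.*

*Proof.* Root $T$ at an internal vertex and choose a residue modulo $2\Lambda$. Delete the edge above each vertex whose depth has this residue and whose depth and subtree height are both at least $2\Lambda$. Every component has height less than $6\Lambda$. The leaves of $T$ in a component form a bin. Applying (F3) to the tree of components gives the cyclic order and the distance bound.

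If no edge is deleted, the only bin has $n\ge\Lambda$ leaves. Otherwise, the top vertex of each component starts a downward path of length $2\Lambda$ in $T$, and the component contains all its descendants at distance less than $2\Lambda$. Each of the first $\Lambda$ vertices of this path has a child off the path. That child has a descendant leaf within distance $\log n<\Lambda$. These $\Lambda$ distinct leaves belong to the bin.

Each edge is deleted for at most one residue, so the last claim follows by averaging. □

The algorithm tries all these partitions and keeps the best placement. We analyze a partition with the last property. Number its bins $1,\dots,N$. Let $c_b$ be the number of leaves in bin $b$, and write $c(I)=\sum_{b\in I}c_b$.

A *cluster* is a nonempty set $A$ of items. Its *size* is $|A|$, and its *type* is the pair $(s,v)$ of powers of two with $s\le|A|<2s$ and $v\le w(A)<2v$. There are $O(\log^2n)$ types. A *slot* has a type $(s,v)$ and an integer size in $[s,2s)$. A *slot system* gives each bin $b$ a collection of slots of total size $c_b$.

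Consider a collection of clusters or slots of total size $n$. A *profile* of this collection specifies, for each type $(s,v)$:

* a partition of the integers in $[s,2s)$ into at most $3h$ intervals;
* for each interval, the number and the total size of the members of that type whose size lies in it.

If the type has $M$ members, we require each interval either to be a single integer, or to have width at most $s/h$ and contain at most $M/h$ members.

Every collection has a profile. Start with at most $h$ intervals of width at most $s/h$. Then isolate, as singleton intervals, the sizes whose ranks are multiples of $\lceil M/h\rceil$.

**Proposition 4.** *In time $\exp(O(h\log^3n))$, one can find a partition of $\Gamma$ into clusters and a slot system that have a common profile, such that the total demand between distinct clusters is $O(z^*\log n/\Lambda)$.*

*Proof.* Deleting edges from a decomposition tree partitions $\Gamma$ into clusters. The demand between these clusters is at most the deleted capacity.

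In each tree from (F4), consider the edges whose ends are mapped to items that $\pi^*$ places in distinct bins. The path of each such edge uses a demand between distinct bins. Hence, in some tree, these edges have total capacity $O(z^*\log n/\Lambda)$. After their deletion, each cluster lies in a single bin under $\pi^*$. These clusters therefore also define a slot system with the same profile.

There are $n^{O(h\log^2n)}$ profiles. For each profile and each tree, run two dynamic programs whose states record the counts and total sizes accumulated in all intervals.

The first finds a deletion set of minimum capacity that realizes the profile. It proceeds bottom-up, one child at a time, and also records the size and weight of the cluster at the current vertex. The second finds a slot system that realizes the profile, by adding one slot at a time and filling the bins in order.

Both run in time $n^{O(h\log^2n)}$. Among the choices for which both succeed, return one of minimum deleted capacity. □

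A *block* is a dyadic interval of bins. The blocks form $\nu=O(\log n)$ partitions of $\{1,\dots,N\}$, and every cyclic interval is a disjoint union of $O(\log n)$ blocks.

Suppose that the clusters are matched bijectively with slots of the same type. For a type $\xi$ and a set $I$ of bins, let $e_\xi(I)$ be the sum of cluster size minus slot size over the slots of type $\xi$ in $I$.

**Proposition 5.** *One can find in polynomial time a matching such that, for every type $\xi=(s,v)$ with $M$ members,*
$$\sum_{J\text{ block}}e_\xi(J)^2\le16\nu\Lambda Ms.\tag{5}$$

*Proof.* Let $x$ and $y$ be the nondecreasing vectors of slot sizes and cluster sizes of this type. If $M<h$, all members lie in singleton intervals, so $x=y$ and there is nothing to prove. Assume that $M\ge h$, and put $f=Ms/h^2$. Counts and sums agree in every interval of the profile. Hence corresponding prefix sums of $x$ and $y$ differ by at most $f$.

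We first modify $x$ so that (F5) applies. Let $\bar x$ be its mean. If $\sum_i(\bar x-x_i)_+\le f$, let $x'$ be the constant vector $\bar x$. Otherwise, raise the smallest entries to a common value, adding $f$ in total, and lower the largest entries to a common value, removing $f$ in total.

In both cases, $x'$ is nondecreasing, has the same sum as $y$, and satisfies $\|x'-x\|_1\le2f$. Put $P_j=\sum_{i\le j}(x'_i-y_i)$. Clearly $P_j\le2f$, and we claim that $P_j\ge0$. This is immediate if $x'$ is constant. Otherwise, it holds between the two modified ranges, where the prefix sums of $x$ have gained $f$. On each modified range, $P_j$ is concave in $j$ and nonnegative at both ends. This proves the claim. Summation by parts now gives
$$\|y\|^2-\|x'\|^2=\sum_{j<M}P_j\,(y_{j+1}+x'_{j+1}-y_j-x'_j)\le4fs.$$

For a vector $u$ indexed by the slots, define
$$\Psi(u)=\sum_{J\text{ block}}\Big(\sum_{\text{slots }i\text{ in }J}u_i\Big)^2,\qquad G(u)=\Psi(u-x')-\nu\|u\|^2.$$
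Each slot lies in $\nu$ blocks, so $\Psi$ is at most $2\nu$ on a difference of two unit coordinate vectors. Thus $G$ is concave along every line that changes two entries and preserves their sum.

Starting from $x'$, undo the steps of (F5) one at a time, up to a permutation of the entries. At each step, the two restored values can be written in either order. The current vector lies between the two options, so one of them does not increase $G$. We reach a permutation $y'$ of $y$ with $G(y')\le G(x')$, and hence $\Psi(y'-x')\le4\nu fs$.

Also, $\Psi(x'-x)\le\nu\|x'-x\|_1^2\le4\nu f^2$. Therefore $\Psi(y'-x)\le8\nu f(s+f)$. Since $Ms\le n$ and $M\ge h$, we have $s+f\le2n/h$. Thus $f(s+f)\le2Msn/h^3\le2\Lambda Ms$, which proves (5). □

**Proposition 6.** *Given this matching, one can find in polynomial time a placement in which the demands inside clusters cost $O(\Lambda\log^5n)\,w(\Gamma)$.*

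*Proof.* Let $X_b$ be the union of the clusters matched to slots of bin $b$. Then $c_b/2\le|X_b|\le2c_b$. We set some items aside, place the others, and finally return to those set aside.

*Making room.* For each power of two $g\ge1$, list in order the bins with $g\Lambda\le c_b<2g\Lambda$. *Clear* every $g$-th bin of this list, choosing the residue that minimizes the total weight of the cleared sets $X_b$. Then
$$\sum_{b\text{ cleared}}c_b\,w(X_b)\le2\Lambda\,w(\Gamma).\tag{6}$$

Let $I$ be a cyclic interval containing $n_g$ bins of list $g$. At least $n_g/g-2$ of them are cleared, and these have at least $\Lambda n_g-2g\Lambda$ leaves. The lists with $g\Lambda\le2c(I)/|I|$ contain at least half of the bins of $I$. Summing over these lists gives
$$\sum_{b\in I\text{ cleared}}c_b\ge\frac{\Lambda|I|}{2}-\frac{8c(I)}{|I|}.\tag{7}$$

Declare the items of the cleared sets *loose*. If $\Lambda N^2<32n$, also declare loose the $\Lambda N$ lightest items of $\Gamma$. These have total weight at most $w(\Gamma)\Lambda N/n$, and $T$ has diameter $O(\Lambda N)$. Their demands therefore cost $O(\Lambda)\,w(\Gamma)$ wherever they are placed.

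In either case, the number $F$ of loose items is at least $\Lambda N/8$. When $\Lambda N^2\ge32n$, this follows from (7) applied to all bins.

*Placing the other items.* Process the items that are not loose in order of nonincreasing weight. An item of $X_b$ starts at bin $b$ and moves forward cyclically until it finds a free leaf. Let $p_i$ be the number of steps taken by item $i$. We claim that
$$\sum_iw(i)p_i=O(\log^5n)\,w(\Gamma).\tag{8}$$

Fix $t>0$, and stop the process once the set $U_t$ of non-loose items of weight greater than $t$ has been placed. Let $Q_b$ count the items that have passed from bin $b$ to the next bin. Then $\sum_{i\in U_t}p_i=\sum_bQ_b$.

No item has passed the bin that received the last item. Hence, for each $b$ with $Q_b>0$, there is a cyclic interval $I_b$ ending at $b$ that no item has entered from outside and whose bins are all full. Thus $Q_b$ equals the number of items of $U_t$ starting in $I_b$, minus $c(I_b)$.

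Call a type $(s,v)$ *active* if $t<2v/s$. A cluster of an inactive type has at most $s$ items in $U_t$, which is no more than the size of its slot. A cluster in a cleared bin has no item in $U_t$, although its size is at least half that of its slot. Summing over the slots of $I_b$ and using (7), we obtain
$$Q_b\le\sum_{\xi\text{ active}}e_\xi(I_b)-\frac{\Lambda|I_b|}{4}+\frac{4c(I_b)}{|I_b|}
\le\frac{1}{\Lambda|I_b|}\Big(\sum_{\xi\text{ active}}e_\xi(I_b)\Big)^2+\frac{4c(I_b)}{|I_b|}.$$
The second step is the inequality $u-y/4\le u^2/y$, valid for $y>0$.

Split $I_b$ into blocks, and apply the Cauchy–Schwarz inequality to the resulting $O(\log^3n)$ terms. The intervals $I_b$ containing a given bin or block have distinct right ends, so the sum of their reciprocal lengths is $O(\log n)$. Moreover, the full bins have at most $|U_t|$ leaves in total. By (5),
$$\sum_bQ_b\le O(\log^5n)\sum_{\xi=(s,v)\text{ active}}M_\xi\,s+O(\log n)\,|U_t|,$$
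where $M_\xi$ is the number of clusters of type $\xi$.

Now integrate over $t>0$. The sum over active types integrates to $\sum_\xi2M_\xi v\le2w(\Gamma)$, and $|U_t|$ integrates to at most $w(\Gamma)$. This proves (8).

Two non-loose items $i,j$ of the same cluster end at distance $O(\Lambda)(1+p_i+p_j)$. By (8), all such demands cost $O(\Lambda\log^5n)\,w(\Gamma)$.

*Placing the loose items.* List these items so that each cleared set $X_b$ is consecutive. List the $F$ free leaves in the cyclic order of their bins, and consider the $F$ cyclic shifts that match the two lists. On average over the shifts, two items of $X_b$ are at most $|X_b|N/F\le16c_b/\Lambda$ bins apart. Their average distance is therefore $O(c_b)$. By (6), the best shift gives the demands inside cleared sets a total cost of $O(\Lambda)\,w(\Gamma)$. □

*Proof of Theorem 2.* By Proposition 6, the demands inside clusters cost $O(\Lambda\log^5n)\,z^*$. Every other demand has length at most $n$. By Proposition 4, these demands cost $O(n\log n/\Lambda)\,z^*$, and $n/\Lambda\le\Lambda$. The running time is dominated by Proposition 4. □

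## 5 | CONSEQUENCES FOR RUNNING TIMES AND NONLINEAR OBJECTIVES

**On the optimal running time.** For $a>1/2$, apply Theorem 2 with $\Lambda=\lfloor n^a/\log^6n\rfloor$, and solve instances of bounded size by enumeration. Together with Theorem 1, this gives the following result.

**Theorem 3.** *Fix $k\ge3$ and $1/2<a<1$. Problem 1 has an $n^a$-approximation running in time $\exp(n^{(1-a)/3+o(1)})$. Under ETH, the exponent $(1-a)/3$ cannot be decreased, even for unit demands forming disjoint cliques.*

**On nonlinear objectives.** Replace each path-length $\tau$ in Problem 1 by $\tau^\alpha$ or by $\beta^\tau$, where $\alpha\ge1$ and $\beta>1$ are fixed.

**Theorem 4.** *Fix $k\ge3$ and $0<a<1$. The fixed-tree minimization problem is $\mathcal{NP}$-hard to approximate within $n^{a\alpha}$ for the objective $\tau^\alpha$, and within $\beta^{n^a}$ for the objective $\beta^\tau$.*

*Proof.* Choose $a'\in(a,1)$, and use the reduction for statement 1 of Theorem 1 with $a'$ in place of $a$. For a satisfiable formula, some placement gives every demand length $O(\log n)$. For a negative formula, every placement has average demand length $\Omega(K/R)=\Omega(n^{a'})$. Both objectives are increasing and convex, so Jensen's inequality gives the required gaps. □

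For $\tau^\alpha$, every placement has ratio at most $n^\alpha$, so the exponent in Theorem 4 is optimal.

**On smaller ratios.** Some restriction on $a$ in Theorem 3 is necessary. Since $1-2a>(1-a)/3$ for $a<2/5$, statement 3 of Theorem 1 shows that, under ETH, the cube-root law fails in that range. We do not determine the optimal exponent for $0<a\le1/2$. In particular, it remains open where in $[2/5,1/2]$ the law ceases to hold.
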